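\documentclass[a4paper,12pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{A majorizing measure theorem for discrete approximations of Gaussian maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the expected maximum of a continuous Gaussian process on a compact metric space is lost when the process is sampled at the best $n$ points. We bound this error, with absolute constants, by a majorizing measure functional from which the entropy $\ln n$ of the sample has been subtracted. Under a weak form of local nondeterminism, the bound is sharp for the least favourable drift, and without any drift if the process is homogeneous, up to constant factors in the error and in $n$. The condition holds, with constants free of the dimension, for fractional Brownian fields on subsets of Hilbert space and for processes with ultrametric increments. Under the same condition, the quantiles of $\max_t X_t-X_s$ are determined, up to constant factors in the quantile and in its level, by the law of the location of the maximum.
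\end{abstract}

\section{Introduction}

Let $(T,d)$ be a compact metric space and $X=(X_t)_{t\in T}$ a Gaussian process with continuous paths and an arbitrary mean. We assume throughout that
\begin{equation}\label{A}
\Var(X_t-X_s)\le d(s,t)^2\quad\text{for all}\quad s,t\in T .
\end{equation}
Our subject is the error of the best $n$-point approximation to its expected maximum,
\[
\delta_n(X):=\inf_{S\subset T,\ |S|\le n}\Bigl(\E\max_{t\in T}X_t-\E\max_{t\in S}X_t\Bigr).
\]

Borovkov, Mishura, Novikov and Zhitlukhin \cite{BMNZ} considered the error $\Delta_n(X)$ of the uniform grid $\{i/n:0\le i\le n\}$ for zero-mean processes on $[0,1]$ with $d(s,t)=|t-s|^H$, the main example being the fractional Brownian motion (fBm) $B^H$. They obtained an upper bound of order $n^{-H}\sqrt{\ln n}$, suggested that the logarithm should not be there, and pointed to the lack of a good general lower bound.

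Behind these questions lies a gap in the general theory. By the theorems of Fernique \cite{Fer} and Talagrand \cite{Tal}, the expected maximum of a zero-mean process with equality in \eqref{A} is of the order of
\begin{equation}\label{FT}
\inf_\mu\sup_{t\in T}\int_0^\infty\sqrt{\ln\frac1{\mu(B(t,r))}}\,dr ,
\end{equation}
where $\mu$ runs over probability measures on $T$ and $B(t,r)$ is a closed ball. Knowing two expected maxima up to a constant factor says little about their difference. One can bound the difference by the tail of a chaining sum, but each term of that tail is charged for the entropy $\ln n$ which the sample has already resolved.

We find a counterpart of \eqref{FT} for $\delta_n(X)$. For $\sigma>0$, $p\in(0,1]$ and real $n\ge1$, put
\begin{gather*}
\mu_\sigma(t):=\int_T e^{-d(t,u)^2/\sigma^2}\mu(du),\qquad
I_\mu(t,p):=\int_0^\infty\ln^+\frac{p}{\mu_\sigma(t)}\,d\sigma,\\
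\Lambda_n:=\inf_\mu\sup_{t\in T}I_\mu(t,1/n).
\end{gather*}
Our first result is that, for every process satisfying \eqref{A} and every integer $n\ge1$,
\begin{equation}\label{R1}
\delta_{44n}(X)\le 11\Lambda_n\le 44\inf_\mu\sup_{t\in T}\int_0^\infty\sqrt{\ln^+\frac1{n\,\mu(B(t,r))}}\,dr .
\end{equation}
Thus the majorizing measure bound applies to the discretization error, with $\mu$ replaced by $n\mu$.

A converse requires some roughness. For $X_t=\xi_1\cos t+\xi_2\sin t$ on the circle, with independent standard normal $\xi_i$, the error is $O(n^{-2})$, whereas $\Lambda_n$ is of order $n^{-1}$. We use the following condition, in which $L\ge2$.

\medskip\noindent
{\bf (ND)} {\em For all $s\in T$ and $r>0$ there is a zero-mean random variable $\xi$, jointly Gaussian with $X$, such that $\|\xi\|_2\le L/r$ and the function $f(t):=\Cov(\xi,X_t-X_s)$ satisfies
\begin{align*}
f(t)&\ge1&&\text{if } d(s,t)>r,\\
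f(t)&\ge f(u)&&\text{if } r<d(s,t)\le 2r\text{ and } d(s,u)>Lr .
\end{align*}}%
This condition follows from strong local nondeterminism in the sense of Pitt \cite{Pitt}. It also holds for fractional Brownian fields on arbitrary subsets of Hilbert space, with an $L$ that depends only on $H$ and stays bounded as $H\to0$.

Under (ND) we prove that, with $K$ depending only on $L$,
\begin{equation}\label{R2}
K^{-1}\Lambda_{Kn}\le\sup_{a\in C(T)}\delta_n(X+a)\le 11\Lambda_{\lfloor n/44\rfloor},\qquad n\ge44 .
\end{equation}
For homogeneous processes the same bounds hold for $\delta_n(X)$ itself.

The lower bound comes from a pointwise statement of independent interest. Let $M:=\max_TX$, let $\tau$ be a measurably chosen point at which the maximum is attained, and let $\nu$ be the law of $\tau$. Then, for all $s\in T$ and $p\in(0,1]$,
\begin{equation}\label{R3}
\P\bigl(M-X_s\le 2I_\nu(s,p)\bigr)\ge \frac p4,\qquad
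\P\bigl(M-X_s<K^{-1}I_\nu(s,p)\bigr)\le Kp .
\end{equation}
The first inequality needs only \eqref{A}, and the second needs (ND) as well.

As an illustration, we show that $\delta_n(B^H)$ is of order $H^{-1/2}n^{-H}$, uniformly in $n\ge1$ and $H\le1/2$. Our lower bounds cover all $n$-point sets, the uniform grid included. The upper bound \eqref{R1} concerns a set chosen according to the law of $X$, and makes no claim about a prescribed grid.

For Brownian motion, the optimality of the order $n^{-1/2}$ among non-adaptive methods is due to Ritter \cite{Rit}. For H\"older classes, Gr\"unew\"alder et al.\ \cite{GAOS} gave upper and lower bounds that differ by a factor $\ln n$. The bounds of \cite{BMNZ} were refined in \cite{BMNZ2}, where the lower bound is non-trivial for $n<e^{c/H}$. Recent information-theoretic work \cite{Liu,Zad,CR} gives new proofs of Talagrand's theorem and versions of it for soft maxima. These estimate the value of a maximum or soft maximum up to a factor, while we need its distance from $\E M$. The sparsification theorems of \cite{DNOS,Nad} approximate $M$ by $\max_{s\in S}(X_s+c_s)$. There the constants $c_s$ are free to absorb the loss that we measure. Lower tail probabilities of the kind appearing in \eqref{R3} were estimated on the logarithmic scale by Li and Shao \cite{LS}. For fBm, their connection with the location of the maximum goes back to Molchan \cite{Mol}; see \cite{Mon} for recent exact asymptotics.

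Our proofs use no chaining. They rest on the fact that a Gaussian measure tilted by $e^{-M/\sigma}$ is at least as concentrated as the original one. Related uses of the Brascamp--Lieb inequality appear in \cite{CP,Nad}.

Section~\ref{Sup} proves \eqref{R1} by deleting points one at a time. Section~\ref{Stail} proves \eqref{R3}, and Section~\ref{Slow} deduces the lower bound in \eqref{R2}. Section~\ref{Sfbm} returns to the setting of \cite{BMNZ}. Processes satisfying (ND) are described in Section~\ref{Sex}. The known facts that we use are stated in the Appendix.

\section{Upper bound for the discrete approximation}\label{Sup}

In this section only \eqref{A} is assumed.

\begin{theorem}\label{T1}
{\rm (i)} For every integer $n\ge1$ one has $\delta_{44n}(X)\le11\Lambda_n$.

{\rm (ii)} For every probability measure $\mu$, $t\in T$ and $p\in(0,1]$,
\begin{equation}\label{ball}
I_\mu(t,p)\le4\int_0^\infty\sqrt{\ln^+\frac p{\mu(B(t,r))}}\,dr .
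\end{equation}
\end{theorem}

\begin{remark}
Part (i) is false for processes with merely sub-Gaussian increments, so it cannot be derived from tail bounds for the increments. Let $T$ consist of $N=88n$ points at mutual distance one, let $J$ be uniform on $T$, and put $X_t=\sqrt{\ln N}\,{\bf 1}\{t=J\}$. The increments are symmetric and sub-Gaussian with an absolute constant. However, $\delta_{44n}(X)=\frac12\sqrt{\ln N}$, while $\Lambda_n\le4\sqrt{\ln 88}$.
\end{remark}

\begin{remark}
Let $m,b>0$. The following bounds hold when the respective assumption is met for all $r>0$:
\begin{align}
I_\mu(t,p)&\le 4b\sqrt m\,p^{1/m}&&\text{if }\ \mu(B(t,r))\ge\min\{1,(r/b)^m\},\label{powup}\\
I_\mu(t,p)&\ge \frac{bm}{\sqrt{1+m}}\,p^{1/m}&&\text{if }\ \mu(B(t,r))\le(r/b)^m .\label{powlow}
\end{align}
The first follows from \eqref{ball}. For the second, the identity
\begin{equation}\label{layer}
\mu_\sigma(t)=\int_0^\infty\mu\bigl(B(t,\sigma\sqrt u)\bigr)e^{-u}du
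\end{equation}
gives $\mu_\sigma(t)\le\Gamma(1+m/2)(\sigma/b)^m\le(\sqrt{1+m}\,\sigma/b)^m$.
\end{remark}

The proof of Theorem~\ref{T1} uses a packing property: points that tend to win by a wide margin must be far apart. Let $S\subset T$ be finite, $|S|\ge2$, and let $Y_t=X_t+a_t$, $t\in S$, with arbitrary constants $a_t$. Assume that no two of the $Y_t$ are a.s.\ equal, so that ties have probability zero. Put
\[
V_t:=Y_t-\max_{s\in S\setminus\{t\}}Y_s,\qquad p_t:=\P(V_t>0),\qquad g_t:=\E V_t^+ .
\]
Thus $g_t$ is the decrease of the expected maximum caused by deleting $t$.

\begin{lemma}\label{L1}
For every $\sigma>0$ and every probability measure $\mu$ on $T$,
\[
\sum_{t\in S:\ g_t>2\sigma p_t}\mu_\sigma(t)\le4 .
\]
\end{lemma}

\begin{proof}
By linearity we may assume that $\mu$ is the unit mass at a point $u\in T$. Write $Y^*:=\max_SY$, and let $\Q$ be the probability measure with density proportional to $e^{(X_u-Y^*)/\sigma}$.

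Fix $t$ with $g_t>2\sigma p_t$; then $p_t>0$. The function $G(v):=\P(V_t\ge v)$ is log-concave by Proposition~\ref{Pprek}, and $G(0)=p_t$. If we had $G(-v)>p_te^{v/(2\sigma)}$ for some $v>0$, then $G(w)\le p_te^{-w/(2\sigma)}$ for all $w>0$, and integration would give $g_t\le2\sigma p_t$. Hence $G(-v)\le p_te^{v/(2\sigma)}$ for all $v>0$, and
\[
\E e^{(Y_t-Y^*)/\sigma}=\frac1\sigma\int_0^\infty e^{-v/\sigma}G(-v)\,dv\le2p_t .
\]
Let $U:=(Y_t-X_u)/\sigma$ and $\varphi(\theta):=\ln\E_\Q e^{\theta U}$. Since $Y_t=Y^*$ on $\{V_t>0\}$, the Cauchy--Schwarz inequality gives
\[
\frac12\le\frac{p_t}{\E e^{(Y_t-Y^*)/\sigma}}=\frac{\E_\Q(e^U;V_t>0)}{\E_\Q e^U}
\le\Q(V_t>0)^{1/2}e^{\varphi(2)/2-\varphi(1)} .
\]
Now $\varphi''(\theta)$ is the variance of $U$ under a measure whose density is a log-concave function of the Gaussian vector $(X_s)_{s\in S\cup\{u\}}$. By Proposition~\ref{Pconc}, $\varphi''\le d(t,u)^2/\sigma^2$. As $\varphi(0)=0$, it follows that $\varphi(2)-2\varphi(1)\le d(t,u)^2/\sigma^2$. Therefore
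\[
e^{-d(t,u)^2/\sigma^2}\le4\,\Q(V_t>0).
\]
The events $\{V_t>0\}$ are disjoint and $\Q$ does not depend on $t$, so summation completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T1}]
(i) Take a measure $\mu$ and a number $\Lambda\in(0,\infty)$ such that $I_\mu(t,1/n)\le\Lambda$ for all $t$. For $j\ge0$ put
\[
\sigma_j:=2^{-j}\Lambda,\qquad \ell_j(t):=\ln^+\frac1{n\mu_{\sigma_j}(t)},\qquad N_j(t):=2^{j+4}ne^{\ell_j(t)} .
\]
Since $\mu_\sigma(t)$ is non-decreasing in $\sigma$, the numbers $N_j(t)$ increase to infinity, and
\begin{equation}\label{ell}
\ell_0(t)\le1,\qquad\sum_{j\ge0}\sigma_j\ell_j(t)\le2\Lambda .
\end{equation}
In particular, $N_0(t)\le16en<44n$. For integers $N>44n$ define
\[
\rho_N(t):=2\sum_{j\ge1}\sigma_j{\bf 1}\{N<N_j(t)\},\qquad b_N(t):=\frac{2\rho_N(t)}{N-2}.
\]
Note that $\rho_N(t)=2\sigma_J$, where $J$ is the largest index with $N_J(t)\le N$.

We claim that, for any $S\subset T$ with $|S|=N>44n$ and any $Y_t=X_t+a_t$, there is a point $s\in S$ such that
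\begin{equation}\label{step}
\E\max_{t\in S\setminus\{s\}}\bigl(Y_t+b_N(t)\bigr)\ge\E\max_{t\in S}Y_t .
\end{equation}
If two of the $Y_t$ are a.s.\ equal, delete either of them. Otherwise, call $t\in S$ {\em bad} if $g_t>\rho_N(t)p_t$, and {\em good} if not. A bad point satisfies, for some $j\ge0$,
\[
g_t>2\sigma_jp_t\qquad\text{and}\qquad\mu_{\sigma_j}(t)\ge\frac{2^{j+4}}{N_j(t)}\ge\frac{2^{j+4}}N .
\]
By Lemma~\ref{L1}, for a given $j$ there are at most $2^{-j-2}N$ such points. So at least $N/2$ points are good. Put $D:=\sum_{t\in S}p_tb_N(t)$. Since $\rho_N+b_N=Nb_N/2$,
\[
\sum_{s\text{ good}}\bigl(g_s+p_sb_N(s)\bigr)\le\frac N2D ,
\]
and hence $g_s+p_sb_N(s)\le D$ for some $s$. Evaluating $Y+b_N$ at the maximizer of $Y$ over $S\setminus\{s\}$, we see that the left-hand side of \eqref{step} is at least
\[
\E\max_{t\in S}Y_t-g_s+\sum_{t\ne s}p_tb_N(t)\ge\E\max_{t\in S}Y_t .
\]
This proves the claim.

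Start from any finite $F\subset T$ and apply \eqref{step} repeatedly, each time including $b_N$ in the constants $a_t$. We end with a set $S$ of at most $44n$ points for which
\[
\E\max_FX\le\E\max_SX+\sup_{t\in T}\sum_{N>44n}b_N(t).
\]
For $j\ge1$,
\[
\sum_{44n<N<N_j(t)}\frac1{N-2}\le\ln\frac{N_j(t)}{32n}=(j-1)\ln2+\ell_j(t).
\]
Together with \eqref{ell}, this gives
\[
\sum_{N>44n}b_N(t)\le4\sum_{j\ge1}\sigma_j\bigl((j-1)\ln2+\ell_j(t)\bigr)\le4(\ln2+2)\Lambda<11\Lambda .
\]
By continuity of the paths, $\E\max_FX$ can be made arbitrarily close to $\E M$, and (i) follows.

(ii) Let $h(r):=\ln^+(p/\mu(B(t,r)))$ and $r(\sigma):=\inf\{r>0:\sigma^2h(r)\le r^2\}$. For every $r$ we have $\ln^+(p/\mu_\sigma(t))\le h(r)+r^2/\sigma^2$, and so $\ln^+(p/\mu_\sigma(t))\le2r(\sigma)^2/\sigma^2$. If $0<r<r(\sigma)$, then $\sigma>r/\sqrt{h(r)}$. Hence
\[
I_\mu(t,p)\le\int_0^\infty4r\int_0^\infty{\bf 1}\{r<r(\sigma)\}\frac{d\sigma}{\sigma^2}\,dr\le4\int_0^\infty\sqrt{h(r)}\,dr .\qedhere
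\]
\end{proof}

\section{Bounds for the lower tail of the maximum}\label{Stail}

Here we estimate the probability that a given point is nearly maximal. Recall that $\nu$ is the law of the maximizer $\tau$. Under (ND) one has $\Var(X_t-X_s)>0$ for $s\ne t$, so the maximizer is a.s.\ unique by Proposition~\ref{Puniq}.

\begin{theorem}\label{T2}
Let $s\in T$ and $p\in(0,1]$.

{\rm (i)} Under \eqref{A},
\[
\P\bigl(M-X_s\le2I_\nu(s,p)\bigr)\ge p/4 .
\]

{\rm (ii)} If {\rm (ND)} also holds, then, with a constant $K_0\ge1$ depending only on $L$,
\[
\P\bigl(M-X_s<K_0^{-1}I_\nu(s,p)\bigr)\le K_0\,p .
\]
\end{theorem}

\begin{remark}
Suppose that (ND) holds and that $\P(d(s,\tau)\le r)$ is of exact order $r^m$ as $r\to0$, for some $m>0$. Then Theorem~\ref{T2}, \eqref{powup} and \eqref{powlow} show that $\P(M-X_s\le x)$ is of exact order $x^m$ as $x\to0$. No stationarity or self-similarity is required.
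\end{remark}

Fix $s$ and put
\[
W:=M-X_s,\qquad W_r:=\max_{B(s,r)}X-X_s,\qquad F(x):=\P(W\le x).
\]
The function $F$ is log-concave by Proposition~\ref{Pprek}. For $\sigma>0$ let
\[
q(\sigma):=\E e^{-W/\sigma},\qquad d\Q_\sigma:=\frac{e^{-W/\sigma}}{q(\sigma)}\,d\P,\qquad
\psi(\sigma):=q(\sigma)\exp\bigl(\E_{\Q_\sigma}W/\sigma\bigr).
\]
Thus $-\ln\psi(\sigma)\ge0$ is the entropy of $\Q_\sigma$ relative to $\P$. The main step is to compare $\psi(\sigma)$ with $\nu_\sigma(s)$.

\begin{lemma}\label{L2}
For all $\sigma>0$ one has $\nu_\sigma(s)\le2\psi(\sigma)$. Under {\rm (ND)}, one also has $\psi(\sigma)\le K_0\,\nu_{K_0\sigma}(s)$, with $K_0\ge1$ depending only on $L$.
\end{lemma}

\begin{proof}
Dividing $X$ and $d$ by $\sigma$ preserves both \eqref{A} and (ND). So we assume that $\sigma=1$ and write $q,\Q,\psi$ without the argument. Put $R:=d(s,\tau)$.

On $\{R\le r\}$ we have $W=W_r$. By Proposition~\ref{Pconc} and the inequality $W_r\le W$,
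\[
\nu(B(s,r))\le\E e^{W_r-W}=q\,\E_\Q e^{W_r}\le q\exp\bigl(\E_\Q W_r+r^2/2\bigr)\le\psi e^{r^2/2}.
\]
The first assertion now follows from \eqref{layer}. We prove the second in three steps.

\smallskip
{\em Step 1. If $r\ge1$ and an event $A\subset\{R\le r\}$ has $\Q(A)=\alpha>0$, then}
\begin{equation}\label{cond}
\E_\Q(W\mid A)\ge\E_\Q W-21r\alpha^{-3/2}.
\end{equation}
Let $w:=\E_\Q W_r$ and $z:=r\sqrt{2/\alpha}\ge1$. We have $\Var_\Q W_r\le r^2$ by Proposition~\ref{Pconc}, and $W=W_r$ on $A$. The Cauchy--Schwarz and Chebyshev inequalities give
\[
\E_\Q(W\mid A)\ge w-r\alpha^{-1/2},\qquad\Q(|W-w|\le z)\ge\alpha/2 .
\]
Let $V$ be the sum of $W$ and an independent standard exponential variable. Under $\Q$ it has the log-concave density $g(v)=e^{-v}F(v)/q$, and
\[
\Q(w-z\le V\le w+2z)\ge(1-e^{-1})\alpha/2\ge\alpha/4 .
\]
So $g(v)\ge\alpha/(12z)$ at some $v\le w+2z$. A log-concave density has a non-decreasing hazard rate, whence $\Q(V>v+u)\le e^{-g(v)u}$ for $u>0$. Therefore
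\[
\E_\Q W\le\E_\Q V\le v+1/g(v)\le w+14z/\alpha .
\]
Since $14\sqrt2+1<21$, we obtain \eqref{cond}.

\smallskip
{\em Step 2. The choice of a scale.} Put $\alpha_0:=1/(8L)$. Suppose first that the event $A:=\{R\le1\}$ has $\Q(A)\ge\alpha_0$. Then Jensen's inequality and \eqref{cond} give
\begin{equation}\label{case1}
e\,\nu_1(s)\ge\P(A)=q\,\E_\Q(e^W;A)\ge\psi\,\alpha_0\exp\bigl(-21\alpha_0^{-3/2}\bigr).
\end{equation}
Otherwise, let $k\ge1$ be the least integer with $\Q(R\le2^k)\ge2\alpha_0$. Then $\Q(1<R\le2^k)\ge\alpha_0$. As $\sum_{j\ge0}2^{-j/3}<5$, there is an $r=2^j$ with $0\le j<k$ such that the event $A:=\{r<R\le2r\}$ satisfies
\begin{equation}\label{scale}
\alpha:=\Q(A)\ge\frac{r^{-1/3}}{40L},\qquad\text{while}\qquad\Q(R\le r)<\frac1{4L}.
\end{equation}

\smallskip
{\em Step 3. A shift at that scale.} Take $\xi$ and $f$ from (ND) for this $r$, and put $\eta:=r^2/(2L^2)$. On $A$, adding $\eta f$ to $X$ raises the value at $\tau$ by at least as much as the value at any point outside $B(s,Lr)$. Hence, a.s.\ on $A$, all maximizers of $X+\eta f$ lie in $B(s,Lr)$. The function $f$ differs from $\Cov(\xi,X_\cdot)$ by a constant, which does not affect maximizers. So Proposition~\ref{PCM}, applied to $-\eta\xi$, and Jensen's inequality yield
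\begin{align}
\nu(B(s,Lr))&\ge\E\bigl(e^{-\eta\xi-\eta^2\E\xi^2/2};A\bigr)\notag\\
&\ge q\,\alpha\exp\Bigl(\E_\Q(W\mid A)-\eta\,\E_\Q(\xi\mid A)-\frac{r^2}{8L^2}\Bigr).\label{shift}
\end{align}

Proposition~\ref{PCM} also gives, for real $\theta$,
\[
\E e^{-W+\theta\xi-\theta^2\E\xi^2/2}=\E\exp\Bigl(-\max_{t\in T}\bigl(X_t-X_s+\theta f(t)\bigr)\Bigr).
\]
Since $f$ is continuous and $\tau$ is unique, differentiation at $\theta=0$ shows that $\E_\Q\xi=-\E_\Q f(\tau)$. We have $f\ge1$ outside $B(s,r)$, and $|f(t)|\le\|\xi\|_2\,d(s,t)\le L$ inside it. So \eqref{scale} implies
\[
\E_\Q f(\tau)\ge1-\frac{L+1}{4L}\ge\frac12 .
\]
As $\Var_\Q\xi\le L^2/r^2$ by Proposition~\ref{Pconc}, we get $\E_\Q(\xi\mid A)\le-\frac12+L/(r\sqrt\alpha)$. Substitute this into \eqref{shift}, together with \eqref{cond} for the radius $2r$. The result is
\[
\nu(B(s,Lr))\ge\psi\,\alpha\exp\Bigl(\frac{r^2}{8L^2}-43r\alpha^{-3/2}\Bigr).
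\]
Multiplying by $e^{-r^2/(16L^2)}$ and using \eqref{scale} again, we conclude that
\begin{equation}\label{case2}
\nu_{4L^2}(s)\ge\psi\,\inf_{r\ge1}\frac{r^{-1/3}}{40L}\exp\Bigl(\frac{r^2}{16L^2}-43(40Lr)^{3/2}\Bigr).
\end{equation}
The infimum is positive and depends only on $L$. One of \eqref{case1} and \eqref{case2} always holds, and $\nu_\sigma(s)$ is non-decreasing in $\sigma$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
We integrate the entropy, as in Herbst's argument \cite[Section~5.1]{Led}. The derivative of $-\sigma\ln q(\sigma)$ is $-\ln\psi(\sigma)$, and its limit as $\sigma\to0$ is $x_0:=\operatorname{ess\,inf}W\ge0$. Thus, for any $c>0$,
\begin{equation}\label{herbst}
\sigma\ln\frac c{q(\sigma)}=x_0+\int_0^\sigma\ln\frac c{\psi(v)}\,dv .
\end{equation}
Write $I:=I_\nu(s,p)$.

(i) We may assume that $I<\infty$. Then $x_0=0$. Indeed, suppose that $x_0>0$. Since $\E W_r\to0$ as $r\to0$, Gaussian concentration gives $\nu(B(s,r))\le\P(W_r\ge x_0)\le e^{-x_0^2/(8r^2)}$ for small $r$. Taking $r=\sqrt\sigma$, we get $\nu_\sigma(s)\le e^{-x_0^2/(8\sigma)}+e^{-1/\sigma}$ for small $\sigma$, which forces $I=\infty$.

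Now \eqref{herbst} with $c=p/2$ and Lemma~\ref{L2} show that $q(\sigma)\ge\frac p2e^{-I/\sigma}$ for all $\sigma>0$. Let $y>2I$. The function $\ln F$ is finite, concave and non-decreasing on $(0,\infty)$, so there is a $\lambda\ge0$ with $F(u)\le F(y)e^{\lambda(u-y)}$ for all $u>0$. For $1/\sigma>2\lambda$,
\[
\frac p2e^{-I/\sigma}\le q(\sigma)=\frac1\sigma\int_0^\infty e^{-u/\sigma}F(u)\,du\le2F(y)e^{-\lambda y}.
\]
Letting $1/\sigma\downarrow2\lambda$ gives $F(y)\ge p/4$. It remains to let $y\downarrow2I$.

(ii) By \eqref{herbst} with $c=K_0p$ and Lemma~\ref{L2},
\[
\sigma\ln\frac{K_0p}{q(\sigma)}\ge\frac1{K_0}\int_0^{K_0\sigma}\ln\frac p{\nu_v(s)}\,dv .
\]
The integrand is non-increasing, so the supremum of the right-hand side over $\sigma$ equals $I/K_0$. Hence, for any $y<I/K_0$, there is a $\sigma$ with $F(y)\le e^{y/\sigma}q(\sigma)\le K_0p$.
\end{proof}

\section{Lower bounds for the discrete approximation}\label{Slow}

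We call $X$ {\em homogeneous} if some group of isometries of $(T,d)$ acts transitively and preserves the joint law of the increments $(X_t-X_s)_{s,t\in T}$. The next theorem and Theorem~\ref{T1} together give \eqref{R2}.

\begin{theorem}\label{T3}
Assume \eqref{A} and {\rm (ND)}, and put $K:=2K_0$. Then, for every integer $n\ge1$:

{\rm (i)} $\delta_n(X)\ge K^{-1}\inf_{t\in T}I_\nu\bigl(t,1/(Kn)\bigr)$;

{\rm (ii)} $\sup_{a\in C(T)}\delta_n(X+a)\ge K^{-1}\Lambda_{Kn}$;

{\rm (iii)} if $X$ is homogeneous, then $\delta_n(X)\ge K^{-1}\Lambda_{Kn}$.
\end{theorem}

\begin{remark}
The functional $I_\mu$ cannot be replaced here by the integral in \eqref{ball}. For $Cn$ independent standard normal variables, with a fixed integer $C>K$, the error $\delta_n$ is of order $(\ln n)^{-1/2}$, while that integral does not tend to zero. The Gaussian kernel in $\mu_\sigma$ accounts for the competition between distant points.
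\end{remark}

\begin{proof}
Put $p:=1/(Kn)$.

(i) Let $|S|\le n$. By Theorem~\ref{T2}(ii), with probability at least $1-nK_0p=1/2$ one has $M-X_s\ge K_0^{-1}\inf_tI_\nu(t,p)$ for all $s\in S$. Taking expectations gives the claim.

(ii) Fix $c<\Lambda_{Kn}$. We first find a measure for which $I_\mu(t,p)\ge c$ at every point of its support. A similar equalization is used for \eqref{FT} in \cite{Bed}.

By Fatou's lemma, the sets $\{\mu:I_\mu(t,p)\le c\}$, $t\in T$, are weakly closed, and their intersection is empty. By compactness there is a finite $T_0\subset T$ such that, for every $\mu$, the set
\[
T_0(\mu):=\{t\in T_0:I_\mu(t,p)\ge c\}
\]
is non-empty. For $t\in T_0$, the function $\mu\mapsto I_\mu(t,p)$ is upper semicontinuous on the simplex of probability measures on $T_0$. Indeed, it is infinite where $\mu(\{t\})=0$. Elsewhere it is continuous by dominated convergence, because the integrand is at most $\min\{-\ln\mu(\{t\}),(\operatorname{diam}T)^2/\sigma^2\}$. So the map that assigns to $\mu$ the set of all probability measures on $T_0(\mu)$ has a closed graph and non-empty convex values. Kakutani's theorem provides a fixed point $\mu^*$. On its support $T_1$ we have $I_{\mu^*}(t,p)\ge c$.

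Next we make $\mu^*$ the law of the maximizer. The function
\[
(a_t)_{t\in T_1}\mapsto\E\max_{t\in T_1}(X_t+a_t)-\sum_{t\in T_1}a_t\,\mu^*(\{t\})
\]
is unchanged when a constant is added to all the $a_t$, and it tends to infinity as $\max a_t-\min a_t\to\infty$. It therefore attains its minimum. It is differentiable, since ties have probability zero. The vanishing of its gradient says that the maximizer of $Y:=(X_t+a_t)_{t\in T_1}$ has law $\mu^*$. Conditions \eqref{A} and (ND) are inherited by $Y$, so $\delta_n(Y)\ge c/K$ by part~(i).

Finally, extend the drift to $T$ by putting $a^{(k)}(t):=\max_{u\in T_1}(a_u-k\,d(t,u))$, and let $u(t)$ attain this maximum. Then $\max_T(X+a^{(k)})\ge\max_{T_1}Y$ and
\[
X_t+a^{(k)}(t)\le Y_{u(t)}+\epsilon_k,\qquad\epsilon_k:=\max_{t,u\in T}\bigl(X_t-X_u-k\,d(t,u)\bigr).
\]
Hence $\delta_n(X+a^{(k)})\ge\delta_n(Y)-\E\epsilon_k$. By uniform continuity of the paths and dominated convergence, $\E\epsilon_k\to0$ as $k\to\infty$. This proves (ii).

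(iii) The maximizer is unique and determined by the increments, so $\nu$ is invariant under the group. Then $I_\nu(t,p)$ does not depend on $t$ and is at least $\Lambda_{Kn}$. Now apply (i).
\end{proof}

\section{Further results for H\"older processes and the fBm}\label{Sfbm}

In this section $T=[0,1]$ and $d(s,t)=|t-s|^H$ with $H\in(0,1)$. Recall that $\Delta_n(X)\ge\delta_{n+1}(X)$ is the error of the uniform grid.

\begin{theorem}\label{T4}
There is an absolute constant $C$ such that the following statements hold.

{\rm (i)} Under \eqref{A}, $\delta_n(X)\le CH^{-1/2}n^{-H}$ for all $n\ge1$.

{\rm (ii)} If $H\le1/2$, then $\delta_n(B^H)\ge C^{-1}H^{-1/2}n^{-H}$ for all $n\ge1$.

{\rm (iii)} If \eqref{A} and {\rm (ND)} hold and $\nu$ is absolutely continuous, then\\ $\liminf_{n\to\infty}n^H\Delta_n(X)>0$.
\end{theorem}

\begin{remark}
It was shown in \cite{BMNZ} that a uniform grid needs at least $c^{1/H}$ points, $c>1$, to keep the error for $B^H$ bounded as $H\to0$. By Theorem~\ref{T4}, any choice of points needs at least $(c'/H)^{1/(2H)}$ of them, and the best choice needs no more, up to the value of $c'>0$.
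\end{remark}

\begin{proof}
(i) For $n\ge44$, apply Theorem~\ref{T1} and \eqref{powup} to the Lebesgue measure, with $m=1/H$ and $b=1$. For $n<44$, sample at a point where $\E X_t$ is largest. The error is then at most $\E\max_t(X_t-\E X_t)=O(H^{-1/2})$ by \cite{BMNZ}.

(ii) By Example 2 in Section~\ref{Sex}, $X=B^H$ satisfies (ND) with $L=14$, so $K_0$ is an absolute constant. Put $\epsilon:=3200^{-1/H}$. We treat the end intervals $E:=[0,\epsilon]\cup[1-\epsilon,1]$ and the remaining points separately.

Let $\bar M:=\E M$. We have $\bar M\ge1/(5\sqrt H)$ by \cite{BMNZ}, and $\bar M\ge\sqrt{2/\pi}$ by the Sudakov--Fernique comparison with Brownian motion. So $V:=M-X_1^+\ge0$ satisfies $\E V\ge\bar M/2$ and $\E V^2\le\bar M^2+1\le3\bar M^2$. The Cauchy--Schwarz inequality gives $\P(V\ge\bar M/4)\ge1/48$. The variable
\[
U:=\max_{[0,\epsilon]}X+\max_{[1-\epsilon,1]}(X-X_1)
\]
has mean $2\epsilon^H\bar M$, and hence $\P(U\ge\bar M/8)\le1/200$. Since $M-\max_EX\ge V-U$,
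\begin{equation}\label{ends}
\P\Bigl(M-\max_EX\ge\frac1{40\sqrt H}\Bigr)\ge\frac1{48}-\frac1{200}.
\end{equation}

Now let $s\notin E$ and $0<l\le\epsilon/4$, and extend $X$ to an fBm on $[0,\infty)$. For integers $0\le k\le\epsilon/(4l)$ put $s_k:=s+3kl$. Let $A_k$ be the event that the maximum over $[s_k-\epsilon,s_k+\epsilon]$ is attained in $[s_k-l,s_k+l]$. The short intervals are disjoint, and each of them lies in all the long ones. By Proposition~\ref{Puniq} the events $A_k$ are a.s.\ disjoint, and by stationarity of the increments they are equally likely. Thus
\[
\P(|\tau-s|\le l)\le\P(A_0)\le4l/\epsilon .
\]
The resulting bound on $\P(|\tau-s|\le l)$ is trivial for $l>\epsilon/4$. So \eqref{powlow} applies to $\nu$ with $m=1/H$ and $b=(\epsilon/4)^H\ge1/6400$, and gives $I_\nu(s,p)\ge b\,p^H/\sqrt{2H}$.

Let $|S|\le n$ and $p:=1/(200K_0n)$. By Theorem~\ref{T2}(ii), outside an event of probability $1/200$ we have $M-X_s\ge b\,p^H/(K_0\sqrt{2H})$ for all $s\in S\setminus E$. In view of \eqref{ends}, with probability at least $1/100$ the difference $M-\max_SX$ exceeds an absolute multiple of $H^{-1/2}n^{-H}$.

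(iii) By Lemma~\ref{L2}, $\P(M-X_s\le\sigma)\le e\,q(\sigma)\le e\,\psi(\sigma)\le eK_0\,\nu_{K_0\sigma}(s)$. Taking $\sigma=\theta n^{-H}/K_0$ with $\theta>0$, we get
\[
\P\Bigl(M-\max_{0\le i\le n}X_{i/n}\le\sigma\Bigr)\le eK_0\int G(nt)\,\nu(dt),\qquad
G(u):=\sum_{i\in\mathbb Z}e^{-|u-i|^{2H}/\theta^2}.
\]
The function $G$ is bounded and periodic, and $\nu$ has a density. By Fej\'er's lemma, the integral tends to $\int_0^1G(u)\,du=2\Gamma(1+\frac1{2H})\theta^{1/H}$. For a small enough $\theta$ the probability is therefore eventually below $1/2$, and then $\Delta_n(X)\ge\sigma/2$.
\end{proof}

\section{Examples}\label{Sex}

Condition (ND) depends only on the covariances of the increments, since $\xi$ may be replaced by its projection onto the closed span of the centered increments. We may therefore verify it in any convenient representation of the process. Continuity of the paths on $T$ remains a standing assumption.

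\smallskip
\noindent{\bf 1.~Strongly locally nondeterministic processes.} Suppose that
\[
v:=\Var\bigl(X_s\mid X_t,\ d(s,t)>r\bigr)\ge r^2/L^2
\]
whenever $B(s,r)\ne T$. Put $\xi:=\bigl(\E(X_s\mid X_t,\ d(s,t)>r)-X_s\bigr)/v$. Then $\|\xi\|_2\le L/r$ and $f=1$ outside $B(s,r)$, so (ND) holds. If $B(s,r)=T$, one can take $\xi=0$.

\smallskip
\noindent{\bf 2.~Fractional Brownian fields in any dimension.} Let $T$ be a compact subset of a Hilbert space, $H\in(0,1)$, and $\Var(X_t-X_u)=d(t,u)^2=|t-u|^{2H}$. Then (ND) holds with $L=10\sqrt{\Gamma(1-H)}$.

To see this, use the classical formula
\[
|t-u|^{2H}=\frac H{\Gamma(1-H)}\int_0^\infty\bigl(1-e^{-w|t-u|^2}\bigr)\frac{dw}{w^{1+H}} .
\]
Splitting the range of integration represents the increments of $X$ as those of a sum of independent Gaussian fields. The range $[v,\infty)$ corresponds to a zero-mean stationary field $Y^v$ with covariance $\sigma_v^2\,\kappa(v|t-u|^2)$, where
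\[
\sigma_v^2:=\frac{v^{-H}}{2\Gamma(1-H)},\qquad\kappa(x):=H\int_1^\infty e^{-wx}\frac{dw}{w^{1+H}} .
\]
Clearly $\kappa\ge0$ and $1-\Gamma(1-H)x^H\le\kappa(x)\le e^{-x}$. Take
\[
v_1:=3r^{-2/H},\qquad v_2:=3(Lr)^{-2/H},\qquad\xi:=\sigma_{v_2}^{-2}Y^{v_2}_s-3\sigma_{v_1}^{-2}Y^{v_1}_s .
\]
Then $\|\xi\|_2\le4/\sigma_{v_1}\le L/r$ and
\[
f(t)=2-3\kappa(v_1|t-s|^2)+\kappa(v_2|t-s|^2).
\]
If $d(s,t)>r$, then $f(t)\ge2-3e^{-3}>1.8$. If in addition $d(s,t)\le2r$, then $\kappa(v_2|t-s|^2)\ge1-12\,\Gamma(1-H)/L^2=0.88$, so $f(t)>2.6$. If $d(s,u)>Lr$, then $f(u)\le2+e^{-3}<2.1$. This proves (ND).

For instance, let $T$ be the unit sphere in $\mathbb R^{D+1}$, let $X$ have zero mean, and let $H\le1/2$. Then $X$ is homogeneous and $\nu$ is the uniform measure. A cap of Euclidean radius $l\le2$ has measure between $(l/\pi)^D$ and $(2l)^D$. Theorems~\ref{T1} and~\ref{T3}(i), with \eqref{powup} and \eqref{powlow} for $m=D/H$, show that $\delta_n(X)$ lies between two absolute multiples of $\sqrt{D/H}\,n^{-H/D}$, for all $D\ge1$ and $n\ge44$.

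\smallskip
\noindent{\bf 3.~Processes with ultrametric increments.} Suppose that $d$ is an ultrametric and that \eqref{A} is an equality. This covers independent identically distributed normal variables and Gaussian branching random walks observed in a fixed generation. Each relation $d(t,u)^2\le w$ is an equivalence, so its indicator is a positive semidefinite kernel. Split the integral $d^2=\int_0^\infty{\bf 1}\{d^2>w\}\,dw$ at $w=r^2$. The range $[0,r^2]$ gives an independent zero-mean component $Y$ with covariance $\frac12(r^2-d(t,u)^2)^+$. For $\xi:=-2Y_s/r^2$ we get $\|\xi\|_2=\sqrt2/r$ and $f=1$ outside $B(s,r)$. So (ND) holds with $L=2$, and the constants in \eqref{R2} are absolute.

\smallskip
\noindent{\bf 4.~Independent perturbations.} Let $X$ satisfy \eqref{A} and (ND), and let $X'$ be an independent continuous Gaussian process with $\Var(X'_t-X'_s)\le c^2d(s,t)^2$. The same variables $\xi$ show that $X+X'$ satisfies \eqref{A} and (ND), with $d$ and $L$ both multiplied by $\sqrt{1+c^2}$.

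\section{Appendix: Facts about Gaussian processes}

In the first two propositions, $Z$ is a standard Gaussian vector in $\mathbb R^k$ and $\Phi:\mathbb R^k\to\mathbb R$ is convex.

\begin{proposition}[Pr\'ekopa, \cite{Pre}]\label{Pprek}
The function $x\mapsto\P(\Phi(Z)\le x)$ is log-concave.
\end{proposition}

\begin{proposition}[Concentration under a log-concave tilt, \cite{BL,Led}]\label{Pconc}
Let $\Q$ have density proportional to $e^{-\Phi(Z)}$ with respect to $\P$, and let $g$ be Lipschitz with constant $l$. Then
\[
\Var_\Q g(Z)\le l^2,\qquad\E_\Q e^{g(Z)}\le\exp\bigl(\E_\Q g(Z)+l^2/2\bigr).
\]
\end{proposition}

\begin{remark}
The maximum of finitely many jointly Gaussian variables with variances at most $l^2$ is a convex $l$-Lipschitz function of a standard Gaussian vector. In Section~\ref{Stail} both propositions are applied to maxima over compact sets. This is justified by taking increasing finite subsets whose union is dense in $T$ and in the ball concerned. The maxima then increase to their limits, which have all exponential moments, and the weights $e^{-W/\sigma}$ converge boundedly.
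\end{remark}

\begin{proposition}[Cameron--Martin formula, \cite{Bog}]\label{PCM}
Let $\xi$ be a zero-mean variable, jointly Gaussian with $X$, and let $h(t):=\Cov(\xi,X_t)$. For every measurable $G\ge0$ on $C(T)$,
\[
\E\,G(X+h)=\E\,G(X)\,e^{\xi-\E\xi^2/2}.
\]
\end{proposition}

\begin{proposition}[Uniqueness of the maximizer, {\cite[Lemma 2.6]{KP}}]\label{Puniq}
If $X$ is a continuous Gaussian process on a compact metric space and $\Var(X_t-X_s)>0$ for all $s\ne t$, then $X$ a.s.\ attains its maximum at a single point.
\end{proposition}

\end{document}
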